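# COMPUTING THE STATIONARY DISTRIBUTIONS OF PERSISTENT NONEXPANSIVE MODELS FROM SHORT SIMULATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. This paper concerns the cost of computing the stationary distribution of $X_t=g(X_{t-1})+W_t$ when the state is highly persistent. The shocks are standard normal and $g$ is nonexpansive in the Euclidean norm, but need not be smooth, linear or a gradient. We assume that the stationary distribution has exponential tails and that its scale is known up to a given factor. If the largest scale is $s$, a simulated path needs order $s^2$ periods to reach it. We show that weighting short paths attains $L_1$ error $\varepsilon$ in $(\varepsilon^{-1}\log s)^{O(k)}$ real operations, where $k$ is the number of persistent variables. For fixed $k$ the cost is polynomial in the dimension, the given factor and the remaining scales. The scale need not be known if $g(0)=0$ and analogous conditions hold for every damped model $\rho g$. The Lipschitz constant one is sharp: for any larger constant, a single draw can require nearly $s$ evaluations of $g$.

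## 1. INTRODUCTION

Simulation is the usual way to find the stationary distribution of a nonlinear economic model. When the transition density is known, the look-ahead estimator of Glynn and Henderson (2001) turns simulated states into a density. Stachurski (2005) proved that this estimator converges in $L_1$ and, at finite horizons, obtained root-$n$ rates that depend on neither the horizon nor the dimension.

Such rates hold the model fixed. As the model becomes more persistent, each draw takes longer to produce and more draws are needed. This paper asks whether that cost belongs to the problem or only to the method.

We study models with additive standard normal shocks and a law of motion that does not increase Euclidean distances. Suppose that the stationary distribution has exponential tails and roughly known scale. We show that, for a fixed number of persistent variables, it can be computed in $L_1$ at a cost polynomial in the *logarithm* of the largest stationary variance. Direct simulation needs time at least linear in that variance. The model may have kinks, binding constraints, cycles and several speeds of adjustment, and it need not be reversible. Under stronger assumptions the algorithm also finds the scales and the persistent directions.

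We also show that the restriction on the Lipschitz constant cannot be relaxed. If it may be $1+\delta$, for any fixed $\delta>0$, then no algorithm has polylogarithmic cost, even in one dimension.

## 2. FORMULATION OF THE PROBLEM

The state takes values in $\mathbb R^d$ and obeys

$$X_t=g(X_{t-1})+W_t,\qquad W_t\sim N(0,I)\ \text{IID}. \tag{1}$$

We can evaluate $g$ at points of our choice, and wish to compute the stationary density $\varphi_\infty$. Since the shocks have unit variance, we measure persistence by the size of the stationary variances. For example, $g(x)=\rho x$ has stationary variance $s^2=1/(1-\rho^2)$.

**2.1. Existing Methods.** The look-ahead estimator averages the densities $N(g(\xi_j),I)$ over $M$ simulated states $\xi_j$. Its theory was developed further by Stachurski and Martin (2008) and Braun, Li and Stachurski (2012). L'Ecuyer, Puchhammer and Ben Abdellah (2022) combine conditioning with quasi-Monte Carlo.

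Persistence hurts this estimator in two ways. First, if $g$ is nonexpansive, then $X_T$ is a $\sqrt T$-Lipschitz function of the shocks. A path from a fixed state therefore has variance at most $T$ in every direction, and cannot attain variance $s^2$ in fewer than $s^2$ periods. Second, the averaged densities are narrow. In the scalar example, $M$ intervals of length six carry over 99% of the estimate and at most $3M/s$ of the target.

A grid that resolves the shock also needs order $s$ points for each persistent variable. Special discretizations avoid this for linear autoregressions (Kopecky and Suen, 2010).

Polylogarithmic cost is known for two related nonlinear problems. Without shocks, the fixed point of a weak Euclidean contraction can be found by the ellipsoid method (Huang, Khachiyan and Sikorski, 1999). For a diffusion driven by the gradient of a convex potential, the stationary density is log-concave and known up to a constant, so the methods of Dyer, Frieze and Kannan (1991) and Lovász and Vempala (2007) apply. Without a potential there is in general no formula for the density.

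Multiscale methods can have cost independent of the separation of time scales (E, Liu and Vanden-Eijnden, 2005). Xie and Zhang (2026) give recent approximation bounds for the corresponding stationary laws. That theory assumes a given slow–fast form with regular coefficients. We know of no earlier polylogarithmic bound for the class considered here.

**2.2. Balancing Short Paths.** We look for starting points $x_i$ and probability weights $w_i$ such that

$$\sum_i w_i\big(\mathbb E[f(X_n)\mid X_0=x_i]-f(x_i)\big)\approx 0. \tag{2}$$

Here the horizon $n$ is short, and $f$ ranges over low-frequency sines and cosines of the persistent variables. Equations of this kind appear in linear programming approximations to invariant measures (Hernández-Lerma and Lasserre, 2003) and in molecular simulation (Wu et al., 2017). There are three difficulties in making them work uniformly in persistence.

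The first is that a small imbalance accumulates over $s^2$ periods, so (2) must be solved very accurately. A path started at a maximizer of $f$ cannot increase $f$, whatever the shocks. This gives a separating hyperplane, and the ellipsoid method then solves (2) at a cost logarithmic in the accuracy. The device adapts the "ellipsoid against hope" of Papadimitriou and Roughgarden (2008) and the expected fixed point algorithm of Zhang et al. (2025).

The second, and the main one, is to show that so few equations identify $\varphi_\infty$. In the proof we average a solution of (2) with independent stationary paths, giving the latter a small total weight. This removes the frequencies that (2) does not control. The average is no longer a path of the model, but its expected squared distance to a suitably coupled true path grows only by a small additive amount. Additive errors of this kind accumulate logarithmically, by the shifted composition argument of Altschuler and Chewi (2024).

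The third is that the expectations in (2) must be simulated, with sampling error far larger than the accuracy required. Using the shocks in antithetic pairs turns this error into an additive one as well.

## 3. THE GENERAL MODEL

We write $|x|$ for the Euclidean norm and $x(i)$ for the $i$-th coordinate of $x$. The total variation norm is $\|\cdot\|$, normalized to equal the $L_1$ norm on densities. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

**Assumption 3.1.** For all $x,y\in\mathbb R^d$ we have $|g(x)-g(y)|\le|x-y|$.

Under this assumption there is at most one stationary distribution, by Lemma 7.1(a). Shocks with another nonsingular covariance are covered if the assumption holds after they are standardized.

**Assumption 3.2.** A stationary distribution $\varphi_\infty$ exists. Numbers $s_1\ge\dots\ge s_d\ge1$ and $\kappa\ge1$ are given such that, for $X\sim\varphi_\infty$ and $S:=\operatorname{diag}(s_1,\dots,s_d)$,

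(i) $\mathbb P\{|X(i)|>us_i\}\le 2e^{-u}$ for all $i$ and all $u\ge0$; and

(ii) $\operatorname{Cov}(X)\succeq\kappa^{-1}S^2$.

This is the kind of information used to choose the range of a grid. Part (i) says that the proposed scales are not too small, and part (ii) says that they are not much too large in any direction.

An *operation* is an evaluation of $g$, a standard normal draw, or an exact arithmetic step, comparison, rounding or elementary function evaluation on real numbers.

Given $L>0$, let $\tilde g$ be $g$ with its $i$-th coordinate truncated to $[-Ls_i,Ls_i]$. This map is also nonexpansive. Let $\tilde P(x,\cdot):=N(\tilde g(x),I)$. A *balanced estimator* is a density of the form

$$\bar\varphi:=\Big(\sum_i w_i\tilde P^n(x_i,\cdot)\Big)*N(0,h^2S^2). \tag{3}$$

To draw from it, choose $x_i$ with probability $w_i$, simulate $n$ periods, and add an independent $N(0,h^2S^2)$ vector.

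## 4. GLOBAL ERROR AND COST

Choose any $k\in\{1,\dots,d\}$ and regard the first $k$ variables as persistent. Set $s_{d+1}:=1$ and, for $\varepsilon\in(0,1/2]$,

$$\Lambda:=d\,\kappa\,s_{k+1}\log(3s_1)/\varepsilon .$$

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. There is an algorithm that uses at most $\Lambda^{Ck}$ operations and, with probability at least $1-\varepsilon$, returns a balanced estimator with $n\le\Lambda^C$ and*

$$\|\bar\varphi-\varphi_\infty\|\le\varepsilon .$$

The scales $s_1,\dots,s_k$ enter only through $\log s_1$, and no gap between them is required. The error is that of the joint distribution of all $d$ variables. Once the weights are known, each independent draw needs only $n$ evaluations of $g$.

Looking ahead one period gives an explicit density. Draw $\xi_1,\dots,\xi_M$ independently from $\sum_iw_i\tilde P^{n-1}(x_i,\cdot)$. Let $\bar\varphi^M$ be the average of the densities $N(\tilde g(\xi_j),I+h^2S^2)$. A subscript $J$ denotes the marginal on a set $J$ of coordinates.

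**Corollary 4.1.** *Given a successful output of the algorithm in Theorem 4.1, every nonempty $J$ satisfies*

$$\mathbb E\|\bar\varphi^M_J-\varphi_{\infty,J}\|\le\varepsilon+\Lambda^{C|J|}M^{-1/2}.$$

In particular, taking $k=d$, the whole density can be approximated to within $\varepsilon$ by an explicit normal mixture in $(d\kappa\log(3s_1)/\varepsilon)^{Cd}$ operations.

Next we consider the case where the scales and persistent directions are unknown. They can be learned by gradually removing damping from the model, provided that the damped models are also well behaved.

**Assumption 4.1.** We have $g(0)=0$. For each $\rho\in[0,1]$, the model with law of motion $\rho g$ has a stationary distribution $\varphi^\rho$, with mean $m_\rho$ and covariance $\Sigma_\rho$. For given $\kappa,\tau\ge1$,

(i) if $X\sim\varphi^\rho$, then $\mathbb P\{|\langle v,X-m_\rho\rangle|>u\kappa\langle v,\Sigma_\rho v\rangle^{1/2}\}\le2e^{-u}$ for all $v\in\mathbb R^d$ and $u\ge0$;

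(ii) at most $k$ eigenvalues of $\Sigma_\rho$ exceed $\kappa$; and

(iii) $\int|x|^2\varphi^1(dx)\le\tau$.

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold. There is an algorithm that is given only $d,k,\kappa,\tau,\varepsilon$ and access to $g$, and uses at most $(d\kappa\log(3\tau)/\varepsilon)^{Ck}$ operations. With probability at least $1-\varepsilon$ it returns an origin, orthonormal axes, and a balanced estimator in those coordinates with $\|\bar\varphi-\varphi_\infty\|\le\varepsilon$.*

These are complexity results, and the exponents in our proofs are far too large for direct use. We do not know whether the tail conditions can be removed, or whether the exponent must grow with $k$.

## 5. A LOWER BOUND

Averaging over the output of Theorem 4.1 gives a single draw whose law is within $3\varepsilon$ of $\varphi_\infty$. For $d=1$ and fixed $\kappa$ and $\varepsilon$, its cost is polylogarithmic in $s_1$. This fails as soon as Assumption 3.1 is weakened to allow a larger Lipschitz constant.

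**Theorem 5.1.** *Fix $\delta\in(0,1]$ and let $s$ be sufficiently large. Consider the $(1+\delta)$-Lipschitz maps $g:\mathbb R\to\mathbb R$ that satisfy Assumption 3.2 with $s_1=s$ and $\kappa=100$. Suppose that a randomized algorithm makes at most $q$ evaluations of $g$ and, for every such $g$, returns a point whose law is within $1/2$ of $\varphi_\infty$. Then*

$$q\ge c\,\delta s/\sqrt{\log s}.$$

## 6. EXAMPLES AND APPLICATIONS

Assumption 3.1 holds for matrices of norm at most one, for projections onto convex constraint sets, and for scalar threshold models that are continuous with slopes in $[-1,1]$. It is preserved by composition and averaging. The other assumptions concern the unknown distribution, so we now verify them from primitives for a nonparametric class.

**Example 6.1.** Consider constant-gain learning in a monotone game in the sense of Rosen (1965). Let $A\ge1$. Planned actions lie in a closed convex set $\mathcal K$ with $[-1,1]^d\subset\mathcal K\subset[-A,A]^d$. The vector of marginal losses $F:\mathcal K\to\mathbb R^d$ is continuous and monotone:

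$$\langle F(z)-F(z'),z-z'\rangle\ge0 .$$

Its coordinates are bounded in absolute value by $A$ on $[-1,1]^d$.

Agents adjust with gains $0<\gamma_1\le\dots\le\gamma_d\le1$, collected in the diagonal matrix $\Gamma$. Given $z$, the new plan $\mathcal J(z)$ is the unique $z^+\in\mathcal K$ satisfying

$$\langle\Gamma^{-1}(z^+-z)+F(z^+),\,v-z^+\rangle\ge0\qquad\forall v\in\mathcal K. \tag{4}$$

Actions follow

$$Z_t=\mathcal J(OZ_{t-1})+\Gamma^{1/2}W_t, \tag{5}$$

where $O$ is an orthogonal matrix commuting with $\Gamma$. Ordinary learning has $O=I$. Other choices add undamped cycles of arbitrary frequency. The variable $X_t=\Gamma^{-1/2}Z_t$ has the form (1).

**Proposition 6.1.** *Let $\kappa_0:=(2dA\log(3/\gamma_1))^C$ and $\gamma_{d+1}:=1$. The model for $X_t$ satisfies Assumptions 3.1 and 3.2, with $s_i=4A\gamma_i^{-1/2}$ and $\kappa=\kappa_0$. If $F(0)=0$, it also satisfies Assumption 4.1, with $\kappa=\kappa_0/\gamma_{k+1}$ and $\tau=2dA^2/\gamma_1$.*

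Counting an evaluation of $\mathcal J$ as one operation, the stationary distribution of (5) can therefore be computed at cost

$$\left(\frac{dA\log(3/\gamma_1)}{\gamma_{k+1}\,\varepsilon}\right)^{Ck}.$$

The $k$ smallest gains enter only through a logarithm. The map $F$ need not be a gradient, and no modulus of continuity is required.

## 7. PROOFS

Write $\mathcal L(Z)$ for the law of $Z$, $H$ for relative entropy, and $\mathcal W$ for the quadratic Wasserstein distance. Let $|x|_S:=|S^{-1}x|$, so that $|x|_S\le|x|$. We use Pinsker's inequality $\|\mu-\nu\|^2\le2H(\mu|\nu)$. We also use the inequality $\mathcal W(\mu,\psi)^2\le2H(\mu|\psi)$, valid for standard normal $\psi$ in any dimension (Talagrand, 1996).

If $z=\sum_j\lambda_jx^j$ is a convex combination, then

$$\sum_j\lambda_j|x^j-y|^2=|z-y|^2+\sum_j\lambda_j|x^j-z|^2. \tag{6}$$

Our use of (6) follows the proof of Kirszbraun's theorem and the transportation formula of Burachik, Sagastizábal and Svaiter (1999).

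The first lemma is a version of the argument of Altschuler and Chewi (2024), which builds on Arnaudon, Thalmaier and Wang (2006). Distributions in the first two lemmas have finite second moments.

**Lemma 7.1.** *Let $g$ be nonexpansive, with transition kernel $P$.*

(a) *$H(P^n(x,\cdot)|P^n(y,\cdot))\le|x-y|^2/(2n)$. Hence $\|\nu P^n-\sigma P^n\|\le\mathcal W(\nu,\sigma)/\sqrt n$.*

(b) *Let $\varphi$ be stationary, and suppose that*

$$\mathcal W(\nu,\sigma P^n)^2\le\mathcal W(\nu,\sigma)^2+\eta\qquad\text{for all }\sigma. \tag{7}$$

*Then, for every integer $K\ge1$,*

$$H(\nu P^n|\varphi)\le\frac1{2n}\left(\frac{\mathcal W(\nu,\varphi)^2}{K}+\eta(1+\log K)\right).$$

*Proof.* (a) Let $X_t$ start at $x$. Set $Y_0=y$ and

$$Y_{t+1}=g(Y_t)+a_t+W_{t+1},\qquad a_t:=\frac{g(X_t)-g(Y_t)}{n-t}.$$

By induction $|X_t-Y_t|\le(1-t/n)|x-y|$. Thus $Y_n=X_n$ and $|a_t|\le|x-y|/n$. By the chain rule, the entropy of the path $Y$ relative to the true chain from $y$ is at most $\frac12\sum_t\mathbb E|a_t|^2$. This gives the first claim. The second follows from convexity and Pinsker's inequality.

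(b) Set $\sigma_K:=\varphi$. For $j=K,\dots,1$, let $(Z,Y)$ be an optimal coupling of $\nu$ and $\sigma_j$, and put

$$e_j:=\mathbb E|Z-Y|^2,\qquad\sigma_{j-1}:=\mathcal L\big(Y+(Z-Y)/j\big)P^n .$$

Then $\sigma_0=\nu P^n$. Compare the joint law of $Y$ and its successor with $\varphi\otimes P^n$. The chain rule, convexity and (a) give

$$H(\sigma_{j-1}|\varphi)\le H(\sigma_j|\varphi)+\frac{e_j}{2nj^2}.$$

By (7), $e_{j-1}\le(1-1/j)^2e_j+\eta$. For $j\ge2$ this can be written as

$$\frac{e_j}{j^2}\le\frac{e_j}{j}-\frac{e_{j-1}}{j-1}+\frac{\eta}{j-1}.$$

Summing gives $\sum_{j=1}^Ke_j/j^2\le e_K/K+\eta(1+\log K)$. □

**Lemma 7.2.** *Let $g$ be nonexpansive with stationary distribution $\varphi$. Let $g_0$ be a continuous law of motion with stationary distribution $\varphi_0$, and suppose that*

$$\int\sup_y\big(|g_0(x)-g(y)|^2-|x-y|^2\big)\,\varphi_0(dx)\le B. \tag{8}$$

*Let $X^0\sim\varphi$ and $X^1,\dots,X^m\sim\varphi_0$ be independent, and set $T:=\mathbb E|X^1-X^0|^2$. If $Z=\sum_j\lambda_jX^j$ is a convex combination with $\lambda_0\ge1-\lambda\ge1/2$, then*

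$$\|\mathcal L(Z)-\varphi\|\le C\sqrt{\lambda(d+B)\log T}.$$

*Proof.* Note that $B\ge0$ and $T\ge2$. Let $\nu:=\mathcal L(Z)$. Given $\sigma$, couple $Y\sim\sigma$ optimally with $Z$. Advance each $X^j$ one period under its own model, using independent shocks. Advance $Y$ under $g$ using the shock of $X^0$.

The quantity $\mathbb E|X^j-Y|^2$ does not increase for $j=0$. For $j\ge1$ it increases by at most $B+2d$. The joint law of the $X^j$ is unchanged, and hence so is the mean of the last term in (6). The new values therefore satisfy

$$\mathbb E|Z'-Y'|^2\le\mathbb E|Z-Y|^2+\eta,\qquad\eta:=\lambda(B+2d).$$

Since $Z'\sim\nu$, condition (7) holds with $n=1$. Also $\mathcal W(\nu,\varphi)^2\le\lambda^2T$. Taking $K=\lceil T\rceil$ gives $H(\nu P|\varphi)\le C\eta\log T$.

Given the $X^j$, the vector $Z'$ is normal with some mean $V$ and covariance $\theta I$, where $(1-\lambda)^2\le\theta\le1$. The choice $Y=Z$ above shows that $\mathbb E|V-g(Z)|^2\le\eta$. Hence

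$$H(\nu|\nu P)\le\frac\eta2+\frac d2(\theta-1-\log\theta)\le\frac\eta2+2\lambda d .$$

Now apply Pinsker's inequality twice. □

The next lemma shows that $\varphi_\infty$ is smooth at its own scale, however rough $g$ may be.

**Lemma 7.3.** *Let Assumptions 3.1 and 3.2 hold, and let $0<\theta\le1/2$. If $|v|_S\le\big(\theta/(d\kappa\log(3s_1))\big)^C$, then $\|\varphi_\infty(\cdot-v)-\varphi_\infty\|\le\theta$.*

*Proof.* Let $X^0,\dots,X^m$ be independent draws from $\varphi_\infty$. Independently, let $\lambda_1,\dots,\lambda_m$ be IID uniform on $[0,\lambda/m]$, with $\lambda\le1/2$. Set

$$Z:=X^0+\sum_{j\ge1}\lambda_j(X^j-X^0).$$

Condition on the weights and apply Lemma 7.2 with $g_0=g$ and $B=0$. This gives $\|\mathcal L(Z)-\varphi_\infty\|\le C\sqrt{\lambda d\log(3ds_1)}$.

Let $U_j:=S^{-1}(X^j-X^0)$. The matrix $m^{-1}\sum_jU_jU_j^\top$ dominates the sample covariance of $S^{-1}X^1,\dots,S^{-1}X^m$. The coordinates of these vectors have fourth moments at most $C$. By Chebyshev's inequality and Assumption 3.2(ii), the matrix dominates $I/(2\kappa)$ except with probability $Cd^2\kappa^2/m$.

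When it does, we can write $v=\sum_jc_j(X^j-X^0)$ with $\sum_jc_j^2\le2\kappa|v|_S^2/m$. Given the $X^j$, adding $v$ to $Z$ is then the same as adding $c_j$ to each $\lambda_j$. That changes the law of the weights by at most $2(m/\lambda)\sum_j|c_j|$. Therefore

$$\|\varphi_\infty(\cdot-v)-\varphi_\infty\|\le C\sqrt{\lambda d\log(3ds_1)}+\frac{Cd^2\kappa^2}{m}+\frac{Cm\sqrt\kappa\,|v|_S}{\lambda}.$$

Choose $\lambda$, then $m$, then the bound on $|v|_S$, so that each term is at most $\theta/3$. □

We now turn to Theorem 4.1. Set $L:=\lceil C_0\Lambda\rceil$, where $C_0$ is a large absolute constant. Then $ds_{k+1}\le L/C_0$ and $s_1\le e^{L/C_0}$. By Lemma 7.3 there is an absolute integer $a\ge1$ such that

$$|v|_S\le L^{-a}\implies\|\varphi_\infty(\cdot-v)-\varphi_\infty\|\le1/L. \tag{9}$$

Fix

$$n:=L^8,\quad h:=L^{-a-1},\quad\lambda:=L^{-2a-24},\quad m:=L^3,\quad D:=L^{3a+30},\quad\zeta:=e^{-L^3}.$$

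In estimates involving $L$, neither $a$ nor the constants $C$ depend on $C_0$. The numerical inequalities below hold once $C_0$ is large enough.

Since $\tilde g$ is bounded, Doeblin's condition gives $\tilde P$ a unique stationary distribution $\tilde\varphi$. If $|g(X)(i)|>Ls_i$, then the next state exceeds the same bound with probability at least $1/2$. Hence $\mathbb P\{g(X)\ne\tilde g(X)\}\le4de^{-L}$ for $X\sim\varphi_\infty$. Run both models from $\varphi_\infty$ for $T=\lceil e^{L/2}\rceil$ periods with common shocks. Lemma 7.1(a) gives

$$\|\tilde\varphi-\varphi_\infty\|\le8dTe^{-L}+C\sqrt d\,Ls_1/\sqrt T\le1/L. \tag{10}$$

Let $\Pi x$ denote the first $k$ coordinates of $x$, and $\Pi^\perp x$ the others. For $\ell\in\mathbb Z^k$, define $\omega_\ell\in\mathbb R^d$ by $\omega_\ell(i):=\pi\ell(i)/(4Ls_i)$ for $i\le k$ and $\Pi^\perp\omega_\ell:=0$. Let $f:\mathbb R^d\to\mathbb R^N$ list the functions $\cos\langle\omega_\ell,x\rangle$ and $\sin\langle\omega_\ell,x\rangle$ with $\max_i|\ell(i)|\le D$. Then $N\le L^{Ck}$ and $|f|\le\sqrt N$, and $f$ has period $8Ls_i$ in coordinate $i\le k$.

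Let $\mathcal X$ be the set of points with $\Pi^\perp x=0$ whose $i$-th coordinate, for $i\le k$, is a multiple of $2^{-L^4}Ls_i$ in $[-4Ls_i,4Ls_i]$. Let $G(x,u)$ be the state of the truncated model after $n$ periods, starting from $x$ with shock path $u\in\mathbb R^{nd}$. Put

$$q:=1+\lceil2N(N+1)\log(2\sqrt N/\zeta)\rceil,\qquad b:=2qL^6\lambda^{-2}.$$

The algorithm first draws independent paths $U_{ij}$, for $i\le q$ and $j\le b$, from the standard normal law $\psi$ on $\mathbb R^{nd}$. It reports failure if any entry exceeds $L$ in absolute value. Everything after this is deterministic. To its $i$-th starting point $x_i$ it attaches the residual

$$r_i:=\frac1{2b}\sum_{j=1}^b\big[f(G(x_i,U_{ij}))+f(G(x_i,-U_{ij}))\big]-f(x_i).$$

**Lemma 7.4.** *For every value of the array $(U_{ij})$, one can find in $L^{Ck}$ operations at most $q$ points $x_i\in\mathcal X$, and probability weights $w_i$ that are multiples of $2^{-L^4}$, such that $|\sum_iw_ir_i|\le5\zeta$.*

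*Proof.* We first show that, for $y\in\mathbb R^N$ with $|y|\le1$, one can find $x\in\mathcal X$ with

$$\langle y,f(x)\rangle\ge\max_{\mathbb R^d}\langle y,f\rangle-\zeta .$$

Renegar (1992, Theorem 1.1) shows that solvability of $p$ polynomial equations and inequalities of degree at most $e$ in $v$ real variables can be decided in $(pe)^{O(v)}$ real operations. The function $\langle y,f\rangle$ is a polynomial of degree at most $kD$ in the sines and cosines of $k$ angles. Confining an angle to an arc is a linear inequality in these variables.

By bisection, find a level $t$ at most $\zeta/2$ below the maximum. Then bisect the arcs, keeping a box that meets $\{\langle y,f\rangle\ge t\}$, until the box is a cell of $\mathcal X$. The function varies by at most $\sqrt NkD2^{-L^4}\le\zeta/2$ on a cell, so any vertex will do. This takes $L^{Ck}$ operations. If the vertex is used as $x_i$, then $\langle y,r_i\rangle\le\zeta$, whatever the shocks.

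Run the central-cut ellipsoid method for $q$ rounds from the unit ball of $\mathbb R^N$. Each round multiplies the volume by at most $e^{-1/(2N+2)}$ (Grötschel, Lovász and Schrijver, 1988). If the center $y$ lies outside the unit ball, use a cut that retains the ball. Otherwise choose the next $x_i$ as above, and retain $\{z:\langle z-y,r_i\rangle\ge0\}$. If $r_i=0$, put all weight on $x_i$ and stop.

Every cut retains the set

$$\mathcal C:=\{z:|z|\le1\text{ and }\langle z,r_i\rangle\ge\zeta\text{ for all }i\}.$$

By the choice of $q$, this set contains no ball of radius $\zeta/(2\sqrt N)$.

Suppose that the convex hull of the $r_i$ were more than $4\zeta$ from the origin. Then some unit vector $u$ would satisfy $\langle u,r_i\rangle>4\zeta$ for all $i$. Since $|r_i|\le2\sqrt N$, the set $\mathcal C$ would contain the ball of radius $\zeta/(2\sqrt N)$ about $u/2$, a contradiction.

Finally, minimize the convex function $|\sum_iw_ir_i|$ over the simplex to accuracy $\zeta/2$, again by the ellipsoid method. The cost is polynomial in $q$, $N$ and $\log(1/\zeta)$. Rounding the weights adds at most $4q\sqrt N2^{-L^4}\le\zeta/2$. □

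The weights depend on the shocks, and so select among them. The next lemma bounds this selection by the information in the output, in the manner of Russo and Zou (2016).

**Lemma 7.5.** *With probability at least $1-2/L$, the algorithm does not fail and its output has the following property. There are distributions $\psi_i$ on $[-L,L]^{nd}$, symmetric about the origin, such that $\mathcal W(\psi_i,\psi)\le\lambda$ and*

$$\Big|\sum_iw_i\Big(\int f(G(x_i,u))\,\psi_i(du)-f(x_i)\Big)\Big|\le5\zeta. \tag{11}$$

*Proof.* The probability of failure is at most $L^{Ck}e^{-L^2/2}\le1/L$. Each pair $(x_i,w_i)$ takes at most $e^{L^5}$ values, so there are at most $qe^{qL^5}$ possible output lists. Those with probability below $e^{-qL^6}$ have total probability at most $1/L$.

Fix any other list, and condition on the event that it is returned. The conditional law of the array has entropy at most $qL^6$ relative to $\psi^{\otimes qb}$. Since the reference measure is a product, the conditional marginals $\psi_{ij}$ satisfy $\sum_{i,j}H(\psi_{ij}|\psi)\le qL^6$.

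Let $\psi_i$ be the average over $j$ of the $\psi_{ij}$ and their reflections through the origin. By convexity, $H(\psi_i|\psi)\le qL^6/b=\lambda^2/2$. Talagrand's inequality gives the bound on $\mathcal W$. Taking conditional expectations in Lemma 7.4 gives (11). □

Fix such an output. The following variables are used only in the proof. Let the index $I$ have probabilities $w_i$. Given $I=i$, let $(\hat W,W)$ be an optimal coupling of $\psi_i$ and $\psi$. Then $W$ is standard normal and independent of $I$, and $\mathbb E|\hat W-W|^2\le\lambda^2$.

Let $X^0_t$ follow the truncated model from $x_I$ with shocks $\hat W$. Let $X^1_t,\dots,X^m_t$ be stationary paths of the truncated model, independent of each other and of $(I,\hat W,W)$. Define

$$Z_t:=\sum_{j=0}^m\lambda_jX^j_t,\qquad\lambda_0:=1-\lambda,\quad\lambda_1=\dots=\lambda_m:=\lambda/m,$$

and let $\nu:=\mathcal L(Z_0)$.

**Lemma 7.6.** *The laws of $\Pi Z_0$ and $\Pi Z_n$ can be coupled so that the two vectors differ with probability at most $e^{-L^2/4}$.*

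*Proof.* Let $\chi$ be the characteristic function of $\tilde\varphi$. The last shock gives $|\chi(\omega)|\le e^{-|\omega|^2/2}$.

Suppose that $|S\omega|\ge\pi L^a$, and let $v:=\pi S^2\omega/|S\omega|^2$. Then $|v|_S\le L^{-a}$ and $\langle\omega,v\rangle=\pi$. Translation by $v$ reverses the sign of any characteristic function at $\omega$. Thus (9) and (10) imply $|\chi(\omega)|\le1/2$.

Let $\theta:=\lambda/((1-\lambda)m)$ and

$$V_t:=\frac{\Pi Z_t}{1-\lambda}=\Pi X^0_t+\theta\sum_{j\ge1}\Pi X^j_t .$$

Reduce the $i$-th coordinate modulo $8Ls_i$. On the resulting torus, the $\ell$-th Fourier coefficients of the laws of $V_n$ and $V_0$ differ by

$$\big(\mathbb Ee^{\mathrm i\langle\omega_\ell,X^0_n\rangle}-\mathbb Ee^{\mathrm i\langle\omega_\ell,X^0_0\rangle}\big)\,\chi(\theta\omega_\ell)^m .$$

If $\max_i|\ell(i)|\le D$, the first factor has modulus at most $5\zeta$, by (11). Otherwise $|S\theta\omega_\ell|\ge\pi\theta D/(4L)\ge\pi L^a$, so $|\chi(\theta\omega_\ell)|\le1/2$. The sum of the moduli is therefore at most

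$$5N\zeta+2^{2-m}\sum_{\ell\in\mathbb Z^k}e^{-\theta^2|\omega_\ell|^2/2}\le5N\zeta+2^{2-m}(CLs_1/\theta)^k\le e^{-L^2}.$$

This sum bounds the total variation distance on the torus. Hence $V_0$ and $V_n$ can be coupled to be congruent except with probability $e^{-L^2}$.

Always $|X^0_0(i)|\le4Ls_i$ and $|X^0_n(i)|\le2Ls_i$. Except with probability $4mke^{-L^2/2}$, we also have $|X^j_t(i)|\le2Ls_i$ for all $j\ge1$, $i\le k$ and $t\in\{0,n\}$. Since $m\theta\le1/4$, it follows that $|V_0(i)-V_n(i)|\le7Ls_i$. Congruent vectors are then equal. □

**Lemma 7.7.** *Let $Y_0\sim\sigma$ be optimally coupled with $Z_0$, and conditionally independent of the other variables given $Z_0$. Let $Y_t$ follow the truncated model with shocks $W$. Then $Y_n\sim\sigma\tilde P^n$ and*

$$\mathbb E|Z_n-Y_n|^2\le\mathcal W(\nu,\sigma)^2+\lambda L^{18}. \tag{12}$$

*Moreover, (7) holds for $\tilde P$ with $\eta=L^4$.*

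*Proof.* Let $\mathcal F$ be generated by $I$, $Y_0$ and the $X^j_0$. Since $W$ is independent of $\mathcal F$, the law of $Y_n$ is as stated. For $j\ge1$ the paths $X^j$ and $Y$ have independent normal shocks, so $\mathbb E|X^j_t-Y_t|^2$ rises by at most $2d$ per period.

For $j=0$, write $X^0_{t+1}-Y_{t+1}=\Delta_t+e_{t+1}$, where

$$\Delta_t:=\tilde g(X^0_t)-\tilde g(Y_t),\qquad e_{t+1}:=\hat W_{t+1}-W_{t+1}.$$

By symmetry of the $\psi_i$, we have $\mathbb E[e_{t+1}\mid\mathcal F]=0$. Let $\Delta_t^\circ$ be the value of $\Delta_t$ when all shocks are set to zero. It is $\mathcal F$-measurable, and nonexpansiveness gives

$$|\Delta_t-\Delta^\circ_t|\le\sum_{u\le t}\big(|\hat W_u|+|W_u|\big).$$

The right side has $L_2$ norm at most $3n\sqrt d$. Therefore

$$\mathbb E\langle\Delta_t,e_{t+1}\rangle=\mathbb E\langle\Delta_t-\Delta^\circ_t,e_{t+1}\rangle\le3\lambda n\sqrt d .$$

So $\mathbb E|X^0_t-Y_t|^2$ rises by at most $7\lambda n\sqrt d$ per period. Let $R_t:=\sum_j\lambda_j\mathbb E|X^j_t-Z_t|^2$. Summing over time and applying (6) gives

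$$\mathbb E|Z_n-Y_n|^2\le\mathcal W(\nu,\sigma)^2+7\lambda n^2\sqrt d+2\lambda nd+R_0-R_n .$$

Let $\bar x$ be the mean of $\tilde\varphi$. By independence and stationarity, up to constants that do not depend on $t$,

$$R_t=\lambda(1-\lambda)\,\mathbb E|X^0_t-\bar x|^2,\qquad\mathbb E|\Pi(Z_t-\bar x)|^2=(1-\lambda)^2\,\mathbb E|\Pi(X^0_t-\bar x)|^2 .$$

The vectors $Z_0$, $Z_n$, $Y_n$ and $\bar x$ all have $L_4$ norm at most $C\sqrt dLs_1\le e^{L/4}$. For $Y_n$ this holds regardless of $\sigma$, because $\tilde g$ is bounded. By Lemma 7.6 and the Cauchy–Schwarz inequality, $\mathbb E|\Pi(X^0_t-\bar x)|^2$ changes by at most one between $t=0$ and $t=n$. Since $\Pi^\perp X^0_0=0$,

$$R_0-R_n\le\lambda\big(1+|\Pi^\perp\bar x|^2\big)\le\lambda\big(1+dL^2s_{k+1}^2\big)\le\lambda L^4 .$$

This proves (12).

By Lemma 7.6 we can adjoin $Z^*\sim\nu$ with $\Pi Z^*=\Pi Z_n$ off an event $E$ of probability at most $e^{-L^2/4}$. Then

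$$\mathbb E|Z^*-Y_n|^2\le\mathbb E|Z_n-Y_n|^2+\mathbb E|\Pi^\perp(Z^*-Y_n)|^2+\mathbb E\big[|Z^*-Y_n|^2;E\big].$$

Each of the last $d-k$ coordinates of $Z^*$ and $Y_n$ has $L_2$ norm at most $2Ls_{k+1}$. The second term is therefore at most $16dL^2s_{k+1}^2\le L^4/2$. The third is at most one, by the $L_4$ bounds. Together with (12), this gives (7) with $\eta=L^4$. □

*Proof of Theorem 4.1.* We have $\mathcal W(\nu,\tilde\varphi)^2\le e^L$. Lemmas 7.7 and 7.1(b), with $K=\lceil e^L\rceil$, give

$$H(\nu\tilde P^n|\tilde\varphi)\le\frac{1+L^4(L+2)}{2L^8}\le L^{-3}.$$

By Pinsker's inequality and (10), $\|\nu\tilde P^n-\varphi_\infty\|\le2/L$.

Take $\sigma=\nu$ in Lemma 7.7, so that $Y_n\sim\nu\tilde P^n$. Let $\hat X:=G(x_I,W)$, whose law is $\sum_iw_i\tilde P^n(x_i,\cdot)$. Then

$$\begin{aligned}\mathbb E|\hat X-Y_n|_S&\le\mathbb E|\hat X-X^0_n|+\mathbb E|X^0_n-Z_n|_S+\mathbb E|Z_n-Y_n|\\&\le\lambda\sqrt n+4\lambda L\sqrt d+\sqrt\lambda L^9\le h/L .\end{aligned}$$

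Let $\mathcal N:=N(0,h^2S^2)$. Translating $\mathcal N$ by $v$ changes it by at most $|v|_S/h$. Hence

$$\|\bar\varphi-\varphi_\infty*\mathcal N\|\le1/L+\|\nu\tilde P^n-\varphi_\infty\|\le3/L .$$

A draw $v$ from $\mathcal N$ has $|v|_S\le L^{-a}$ except with probability $d/L^2\le1/L$. By (9), $\|\varphi_\infty*\mathcal N-\varphi_\infty\|\le3/L$. Thus

$$\|\bar\varphi-\varphi_\infty\|\le6/L\le\varepsilon. \tag{13}$$

This holds with probability at least $1-2/L\ge1-\varepsilon$. The cost is $L^{Ck}$. Since $\Lambda\ge2$, the number $L$ is at most a fixed power of $\Lambda$. □

*Proof of Corollary 4.1.* The estimate $\bar\varphi^M_J$ is an average of $M$ IID densities with mean $\bar\varphi_J$. The integral of the square of each is at most $\prod_{i\in J}(2hs_i)^{-1}$. By the Cauchy–Schwarz inequality, the expected $L_1$ distance to $\bar\varphi_J$ on the box $\prod_{i\in J}[-Ls_i,Ls_i]$ is at most $(L/h)^{|J|/2}M^{-1/2}$.

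Off the box, the expected distance is at most twice the mass of $\bar\varphi_J$ there. That mass is at most $2de^{-L}+6/L$. Now use (13). □

*Proof of Theorem 4.2.* Let $\alpha\in(0,1/2]$ be chosen below, and set $\rho_j:=1-(1-\alpha)^j$. Stop at the first $j$ with $1-\rho_j\le\alpha^2/\tau$, and append the value $1$. The number $Q$ of steps is at most $2+\alpha^{-1}\log(\tau/\alpha^2)$. Since $g(0)=0$, the second moment of $\varphi^\rho$ is at most $d/(1-\rho^2)$ for $\rho<1$. All second moments along the sequence are therefore at most $2d\tau/\alpha^2$.

Let $\rho<\rho'$ be consecutive terms. By the Cauchy–Schwarz inequality,

$$|\rho'g(x)-\rho g(y)|^2\le|x-y|^2+\frac{(\rho'-\rho)^2|x|^2}{1-\rho^2}.$$

Under $\varphi^{\rho'}$ the last term has mean at most $\eta:=2d\alpha^2$, including at the final step. Using common shocks, we see that (7) holds with $n=1$ and $\nu=\varphi^{\rho'}$ for the kernel $P$ of $\rho g$. Comparing the two normal transition laws also gives $H(\nu|\nu P)\le\eta$. Lemma 7.1(b), with $K=\lceil\tau/\alpha^4\rceil$, yields

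$$\|\varphi^{\rho'}-\varphi^\rho\|\le C\alpha\sqrt{d\log(3\tau/\alpha)}.$$

Choose $\alpha=(2d\kappa\log(3\tau))^{-C}$ so that this is at most $\beta:=c\kappa^{-4}$, with $c$ small.

Couple the two distributions so that they agree except with probability $\beta$. Fix a direction, and let $\varsigma$ be the larger of their standard deviations in it. Write each variance as half the mean squared difference of two independent copies. Assumption 4.1(i) and the Cauchy–Schwarz inequality show that the variances differ by at most $C\sqrt\beta\kappa^2\varsigma^2\le\varsigma^2/2$. By Chebyshev's inequality, the means differ by at most $4\varsigma$.

Call $(\hat m,V)$ a *good guess* for $\rho$ if $V$ is diagonal in a known orthonormal basis and

$$\Sigma_\rho/2\preceq V\preceq2\Sigma_\rho,\qquad|\Sigma_\rho^{-1/2}(\hat m-m_\rho)|\le1 .$$

The pair $(0,I)$ is a good guess for $\rho=0$. Given a good guess for $\rho$, move the origin to $\hat m$ and use the basis of $V$, in decreasing order of $V_{ii}$. This preserves (1) and Assumption 3.1. By the preceding paragraph, $\varphi^{\rho'}$ satisfies Assumption 3.2 in these coordinates, with $s_i=C\kappa\sqrt{V_{ii}}$ and with $C\kappa^2$ in place of $\kappa$. Here $s_i\ge1$ because $\Sigma_\rho\succeq I$. Also $s_{k+1}\le C\kappa^{3/2}$ and $s_1\le C\kappa\sqrt{d\tau}/\alpha$.

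Apply Theorem 4.1 to $\rho'g$ with accuracy $\varepsilon'$, and take $M$ draws. Except with probability $(M+1)\varepsilon'$, they coincide under a coupling with IID draws from $\varphi^{\rho'}$. After standardizing by $\Sigma_{\rho'}$, the sample mean and covariance of those draws are within $1/4$ of the truth in norm, except with probability $Cd^2\kappa^4/M$.

Apply Jacobi rotations to the sample covariance until its off-diagonal part has Frobenius norm at most $1/4$. Each rotation reduces the square of that norm by a factor $1-2/d^2$ or better (Golub and Van Loan, 2013). Since $\Sigma_{\rho'}\succeq I$, the sample mean and the resulting diagonal form a good guess for $\rho'$.

Take $M=\lceil CQd^2\kappa^4/\varepsilon\rceil$ and $\varepsilon'=\varepsilon/(4QM)$. All stages succeed with probability at least $1-\varepsilon$. In that case the total cost is as claimed, and the last stage supplies the estimator. Any run that exceeds this cost is stopped. □

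The remaining proofs use an elementary fact. If $|g(x)(i)|\le R$ for all $x$, where $R\ge1$, then Assumption 3.2(i) holds for coordinate $i$ with $s_i=4R$. For $u\le1/2$ there is nothing to prove. For $u>1/2$ the probability is at most $\mathbb P\{|W(i)|>2u\}\le2e^{-u}$.

*Proof of Theorem 5.1.* Let $R:=s/4$, $\ell:=4\sqrt{\log R}$ and $w:=\ell(1+1/\delta)$. The interval $[R/2,R]$ contains $Q:=\lfloor R/(4w)\rfloor$ disjoint cells $(z-w,z+w)$. Let $g_*$ be truncation to $[-R,R]$.

For each center $z$, define a continuous odd map $g_z$ as follows. On $[0,\infty)$ it equals $g_*$ outside the cell, equals $z$ on $[z-\ell,z+\ell]$, and is affine on the two remaining intervals. Its Lipschitz constant is $w/(w-\ell)=1+\delta$. Since it is bounded and odd, it has a unique stationary distribution, which is symmetric.

Let $r(x):=\big||x|-z\big|$ and $\mathcal T:=\{r\le\ell\}$. We claim that $\mathcal T$ has stationary probability at least $1-CR^{-2}$. Let $X$ be stationary and $X':=g_z(X)+W$. Leaving $\mathcal T$ requires $|W|>\ell$, and entering it has the same probability as leaving it. Hence the event

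$$E:=\{|W|>\ell\}\cup\{X\notin\mathcal T,\ X'\in\mathcal T\}$$

has probability at most $4R^{-8}$.

Let $\Psi:=r(4R-r)$ where $r\le2R$, and $\Psi:=4R^2$ elsewhere. Then $\Psi\circ g_z\le\Psi$. Moreover, $\Psi(x)+x^2$ is concave on each of $[-z-2R,-z]$, $[-z,z]$ and $[z,z+2R]$. Off $E$, if $X\notin\mathcal T$, then $g_z(X)$ and $X'$ lie in the same one of these intervals. Thus $V:=\Psi\mathbf 1_{\mathcal T^c}$ satisfies, off $E$,

$$V(X')-V(X)\le(pW-W^2)\mathbf 1\{X\notin\mathcal T\},$$

where $p$ depends only on $X$ and $|p|\le4R$. Taking expectations gives

$$\mathbb P\{X\notin\mathcal T\}\le\mathbb E\big[4R^2+4R|W|+W^2;E\big]\le CR^{-2}.$$

This proves the claim. For large $s$ the stationary variance is then at least $s^2/100$, so $g_z$ belongs to the stated class.

Run the algorithm on $g_*$, allowing at most $q$ evaluations. For some $z$, the probability that an evaluation point or the output lies in the cell of $z$ or its reflection is at most $(q+1)/Q$. Off that event, the run on $g_z$ with the same random numbers is identical. Its output therefore lies in $\mathcal T$ with probability at most $(q+1)/Q$. The assumed accuracy requires this probability to be at least $3/4-CR^{-2}$. Hence $q\ge Q/2-1$, which gives the result. □

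*Proof of Proposition 6.1.* Let $r_i:=\gamma_i^{-1/2}$ and $\beta(x):=\Gamma^{1/2}F(\Gamma^{1/2}x)$. By (4), the point $y^+=g(y)$ satisfies

$$\langle y^+-Oy+\beta(y^+),\,v-y^+\rangle\ge0\qquad\forall v\in\Gamma^{-1/2}\mathcal K. \tag{14}$$

Adding two such inequalities and using monotonicity gives Assumption 3.1. Since $|g(y)(i)|\le Ar_i$, Assumption 3.2(i) holds, and every model $\rho g$ has a unique stationary distribution $\varphi^\rho$.

Fix $\rho\in[0,1]$ and put $\bar r_i:=\min\{r_i,(1-\rho^2)^{-1/2}\}$, with $\bar r_i=r_i$ when $\rho=1$. For $v\ne0$ let $\varsigma^2:=\sum_iv(i)^2\bar r_i^2$. We bound the variance of $\langle v,X\rangle$ from below, where $X\sim\varphi^\rho$, by comparison with a simpler model.

In each eigenspace of $\Gamma$, take the centered ball whose radius is the corresponding $r_i$. Let $\mathcal P$ be projection onto the product of these balls, and let $g_0:=\rho\,\mathcal P\circ O$. The unique stationary distribution $\varphi_0$ of $\rho\mathcal P$ is invariant under all orthogonal maps that commute with $\Gamma$. It is therefore stationary for $g_0$ as well.

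Let $\xi\sim\varphi_0$ and $z:=\mathcal P\xi$. Restrict both to an eigenspace of dimension $p$, with radii $r$ and $\bar r$. Stationarity of the second and fourth moments gives

$$\mathbb E\big(|\xi|^2-|z|^2\big)+(1-\rho^2)\mathbb E|z|^2=p,\qquad\mathbb E\big(|\xi|^4-|z|^4\big)\le(2p+4)\mathbb E|\xi|^2 .$$

Also $|\xi|^2-|z|^2\ge2r|\xi-z|$ and $|\xi|^4-|z|^4\ge2r^2(|\xi|^2-|z|^2)$. Hence

$$2r\,\mathbb E|\xi-z|\le p,\qquad\mathbb E|\xi|^2\ge p\,\bar r^2/(p+3). \tag{15}$$

Returning to the whole space, symmetry gives $\operatorname{Var}\langle v,\xi\rangle\ge\varsigma^2/(4d)$.

Next take any $x,y$, and set $z:=\mathcal P(Ox)$. Applying (14) at the point $z$ and using monotonicity,

$$|z-y^+|^2\le\langle Ox-Oy,\,z-y^+\rangle+\langle z-Ox+\beta(z),\,z-y^+\rangle .$$

Therefore

$$|g_0(x)-\rho g(y)|^2-|x-y|^2\le4A\sum_i\big(r_i|(z-Ox)(i)|+A\big).$$

By (15), condition (8) holds for $\rho g$ and $g_0$ with $B=6A^2d^2$.

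The centered $i$-th coordinates of $X$ and $\xi$ have subexponential norm at most $CA\bar r_i$. If $\bar r_i=r_i$, this follows from boundedness of the laws of motion. Otherwise it follows from Gaussian concentration, since the state is a $(1-\rho^2)^{-1/2}$-Lipschitz function of past shocks. Hence the centered variables $\langle v,X\rangle$ and $\langle v,\xi\rangle$ have subexponential norm at most $CA\sqrt d\,\varsigma$.

Let primes denote independent copies. By the Paley–Zygmund inequality,

$$\mathbb P\big\{|\langle v,\xi-\xi'\rangle|\ge\varsigma/(2\sqrt d)\big\}\ge p_0:=c(Ad)^{-4}.$$

Take $X$ and $\xi$ independent, and let $Z:=(1-\lambda)X+\lambda\xi$. By Lemma 7.2, we have $\|\mathcal L(Z)-\varphi^\rho\|\le p_0/4$ for $\lambda=(2dA\log(3/\gamma_1))^{-C}$. Since $X-X'$ is symmetric and independent of $\xi-\xi'$, the event $|\langle v,Z-Z'\rangle|\ge\lambda\varsigma/(2\sqrt d)$ has probability at least $p_0/2$. The corresponding event for $X-X'$ has probability at least $p_0/4$. Thus

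$$\operatorname{Var}\langle v,X\rangle\ge p_0\lambda^2\varsigma^2/(32d).$$

For $\rho=1$ this is Assumption 3.2(ii). For general $\rho$, combined with the subexponential bound, it gives Assumption 4.1(i). Parts (ii) and (iii) follow from $\mathbb EX(i)^2\le2A^2r_i^2$ and the min–max principle. Finally, $F(0)=0$ implies $g(0)=0$. □
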